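# Learning at the boundary of consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Field theoretic priors describe harder and harder learning problems as their smoothness exponent is lowered. At a critical exponent they become scale invariant, and the existing theory stops. What can be learned there? We answer this without a saddle point expansion, in every dimension and for every coupling below the freezing transition. The predictive information is extensive, and we find its coefficient exactly. We prove that the critical learner is inconsistent in Kullback–Leibler divergence even on smooth targets, and we derive the learning curve that joins the critical regime to the usual power laws. Finally, we let the target move and obtain an exact relation between the transient and the stationary performance.

## 1 Introduction

A retina infers a scene from the positions and times of single photons. The logarithm of the light intensity in natural scenes has a nearly scale invariant spectrum, so each octave of spatial frequency carries about the same variance (Ruderman and Bialek, 1994). Point patterns with scale invariant intensities are also used far from biology, for example to describe wildfires (Baïle et al., 2020). A learner facing such data never runs out of structure to resolve.

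Learning theory has little to say about this situation. The information that $N$ samples carry about a target grows as $\log N$ in finite parameter families (Clarke and Barron, 1990). It grows as a sublinear power of $N$ for smooth nonparametric targets, such as those drawn from the quantum field theory (QFT) priors of Bialek et al. (1996). The power tends to one as the prior approaches scale invariance. Bialek et al. (2001) expected that in this limit the complexity term turns extensive and drops out of the predictive information, leaving nothing to be learned. Nemenman (2005) argued from the saddle point equation that the QFT learner becomes inconsistent at the critical exponent, where the prefactor of his learning curve is undetermined. He singled out this limit as the place to study the hardest well posed learning problems. He also proposed that a transient learning curve should be recoverable from the stationary response to a moving target.

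Existing rigorous methods do not reach the critical point. Contraction theorems for Gaussian priors require the target to have a density (van der Vaart and van Zanten, 2008), and a critical target has none. Entropy bounds (Haussler and Opper, 1997) concern the information between the target and the samples, which here is infinite already for one sample. The target itself is well understood: it is Kahane's (1985) Gaussian multiplicative chaos. However, we know of no earlier result on the asymptotic entropy or predictive information of its samples.

Here we compute both, for fixed and for moving targets. The main text states and discusses the results. The Appendices contain the proofs.

## 2 The basic quantities

Let $\phi$ be a centered stationary Gaussian field on the torus $[0,1)^d$, with Fourier variances

$$
E|\phi_k|^2=\frac{\gamma^2}{\Omega_d}\,|k|^{-2\eta},\qquad k\in\mathbb Z^d\setminus\{0\},\qquad 2\eta=d+\epsilon. \tag{1}
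$$

Here $\Omega_d$ is the area of the unit sphere, $\Omega_1=2$. The target is the probability distribution $Q(dx)\propto e^{\phi(x)}dx$. Throughout, $0<\gamma^2<2d$, $\epsilon\ge0$, and logarithms are natural.

We call the prior *critical* when $\epsilon=0$. Its covariance then diverges as $\gamma^2\log(1/|x-x'|)$, and $Q$ is defined by removing a short distance cutoff. The limit does not depend on the cutoff (Shamov, 2016), and it is carried by a set of dimension $d-\gamma^2/2$. At $\gamma^2=2d$ this dimension vanishes and the target freezes (Rhodes and Vargas, 2014). The one dimensional prior of Nemenman (2005) at $\eta=1/2$ has $\gamma^2=1/\pi$.

Given $Q$, the samples $x_1,x_2,\dots$ are independent. Let $P(x_1,\dots,x_N)$ be their joint density after averaging over the prior; we will show that it exists. Define the *gain*

$$
K(N)=E\log P(x_{N+1}\mid x_1,\dots,x_N)=I(x_{N+1};x_1,\dots,x_N).
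$$

No predictor can improve on the uniform guess by more than this on average. For $\epsilon>0$, the usual learning curve, which is the mean Kullback–Leibler divergence between the target and the prediction, equals

$$
\Lambda(N)=E\int Q\log Q\,dx-K(N). \tag{2}
$$

For $\epsilon=0$ the first term is infinite, but $K$ remains finite. Finally, the predictive information of Bialek et al. (2001) is

$$
I_{\rm pred}(N,N')=I(x_1,\dots,x_N;\,x_{N+1},\dots,x_{N+N'}).
$$

## 3 Different regimes of field theoretic learning

### 3.1 The critical prior and its typical targets

**Theorem 1.** *Let $\epsilon=0$, and put*

$$
\kappa=\frac{\gamma^2}{2d-\gamma^2}.
$$

*There are $a>0$, a constant $K_*$, and an integrable functional $\mathcal C[Q]$ such that*

$$
E\,\bigl|\log P(x_1,\dots,x_N)-\kappa N\log N-\mathcal C[Q]\,N\bigr|=O(N^{1-a}), \tag{3}
$$

$$
K(N)=\kappa\log N+K_*+O(N^{-a}), \tag{4}
$$

$$
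I_{\rm pred}(N,N')=\kappa\left[N\log\frac{N+N'}{N}+N'\log\frac{N+N'}{N'}\right]+O\bigl((N+N')^{1-a}\bigr). \tag{5}
$$

Thus learning does not stop at the critical point. Each doubling of the data improves the prediction by $\kappa$ bits, and two blocks of $N$ samples share asymptotically $2\kappa N$ bits. For Nemenman's prior, $\kappa=1/(2\pi-1)$. This linear growth lies outside the bounded, logarithmic, and sublinear classes of Bialek et al. (2001). Their argument for sublinearity assumes a finite entropy per sample, whereas here that entropy tends to $-\infty$.

The value of $\kappa$ has a simple explanation. A ball of radius $r$ around a sample has mass roughly $r^{d-\gamma^2/2}$. The data resolve the scale at which this mass is $1/N$, and the average density on that scale is $N^\kappa$. This argument neglects fluctuations of order $\sqrt{\log N}$ in the logarithm of the density. The leading terms cancel in Eq. (5), so the proof has to control the entropy per sample to within $o(1)$.

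The target enters Eq. (3) only through its renormalized entropy. If $q_t$ is the target with scales below $e^{-t}$ removed, as defined in Appendix D, then

$$
\mathcal C[Q]={\rm const}+(1+\kappa)\lim_{t\to\infty}\left[\int q_t\log q_t\,dx-\frac{\gamma^2t}{2}\right], \tag{6}
$$

with convergence in $L^1$.

### 3.2 The critical prior and smooth targets

A typical critical target is singular, so its divergence from any predicted density is infinite. One might hope that the learner still converges when the target happens to be smooth. It does not. Write $\Lambda(\bar Q;N)$ for the learning curve on a fixed target $\bar Q$.

**Theorem 2.** *Let $\epsilon=0$, and let $\bar Q$ have a density bounded above and away from zero. There is $c>0$ such that, for all large $N$,*

$$
\sum_{m<N}\Lambda(\bar Q;m)=D_{\rm KL}(\bar Q^{\otimes N}\,\|\,P)\ge cN.
$$

This proves the inconsistency predicted by Nemenman (2005), even for the uniform target.

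### 3.3 Nearly critical priors

For small $\epsilon>0$ the learning curve is finite. It differs from a power law until $N$ is exponentially large in $1/\epsilon$.

**Theorem 3.** *As $\epsilon\downarrow0$, uniformly in $N\ge2$,*

$$
\Lambda(N)=\frac d\epsilon\,w+O(\epsilon^{-1/2}),\qquad we^{-w}=w_0e^{-w_0}N^{-\epsilon/d},\qquad w_0=\frac{\gamma^2}{2d}, \tag{7}
$$

*where $w$ is the root in $(0,1)$.*

The leading term solves

$$
N\frac{d\Lambda}{dN}=-\frac{\epsilon\Lambda}{d-\epsilon\Lambda}.
$$

Initially the right side is $-\kappa$, as in Theorem 1. When $\epsilon\Lambda\ll d$, the solution decays as $N^{-\epsilon/d}$. This agrees, to first order in $\epsilon$, with the saddle point exponent $1-d/2\eta$.

## 4 Tracking a moving target

### 4.1 Scale invariant motion

Let features of size $e^{-r}$ live for a time $e^{-zr}$, where $z>0$. To be precise, fix a smooth function $b(x,\tau)\ge0$ that is radial in $x$, is supported in the ball of radius $1/4$, and has $\int b^2=1$. Let $\phi(x,\tau)$ be the stationary Gaussian field with spectrum

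$$
\Sigma(k,\omega)=\gamma_\epsilon^2\int_{-\infty}^{\infty}e^{-(d+z+\epsilon)r}\,|\hat b(e^{-r}k,e^{-zr}\omega)|^2\,dr,\qquad
\gamma_\epsilon^2=\frac{\gamma^2}{\int|k|^\epsilon|\hat b|^2\,dk\,d\omega}, \tag{8}
$$

for $k\ne0$. Integration over $\omega$ gives Eq. (1). Hence the instantaneous target $Q_\tau$ is always distributed according to the prior.

For $d=z=1$, $\epsilon=0$, and $b$ radial in the plane, $\Sigma=\gamma^2/[2\pi(k^2+\omega^2)]$. Each mode is then an Ornstein–Uhlenbeck process, and all are driven by noise of the same strength. This is the Langevin dynamics of the critical prior.

Samples arrive at the times of an independent Poisson process of rate $N$, each drawn from the current target. Increasing $N$ is equivalent to slowing the target down. The *stationary gain* $K_z(N)$ is the information between a sample from $Q_0$ and the entire record of samples at negative times. For $\epsilon>0$, the stationary error $\Lambda_z(N)$ is given by Eq. (2) with $K_z$ in place of $K$.

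### 4.2 A fluctuation–dissipation relation

**Theorem 4.** *For $\epsilon=0$, there is $a>0$ such that*

$$
K_z(N)=\kappa_z\log N+{\rm const}+O(N^{-a}),\qquad \kappa_z=\frac{\gamma^2}{2(d+z)-\gamma^2}.
$$

*As $\epsilon\downarrow0$, the error $\Lambda_z(N)$ satisfies Eq. (7) with $d$ replaced by $d+z$.*

Eliminating the coupling between Theorems 1 and 4 gives

$$
1+\frac1{\kappa_z}=\left(1+\frac zd\right)\left(1+\frac1\kappa\right). \tag{9}
$$

Here $\kappa_z$ is measured in a steady state, by varying the speed of the target, while $\kappa$ describes a transient. Neither the coupling nor the shape $b$ appears. For the Langevin dynamics, $\kappa_1=\kappa/(2+\kappa)$.

## 5 Discussion

The critical prior separates two notions of learning that coincide for smoother priors. The learner is inconsistent, yet its predictions improve without bound, and its predictive information grows faster than for any smoother QFT prior. The coefficient $\kappa$ is the ratio of the target's codimension to its dimension, and it diverges at freezing. Equation (9) shows that this coefficient can be recovered exactly from stationary measurements.

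Several questions remain open. We have not evaluated the additive constants, and Theorem 2 gives only a lower bound. We do not treat $\gamma^2\ge2d$ or $\eta<d/2$. Theorems 1, 3, and 4 concern an observer who knows the statistics of the target. For an organism they are therefore limits on performance, against which measurements can be compared.

## Appendix A. Cascades and pixels

The proofs borrow several known ideas. The decomposition by scales is standard in multiplicative chaos (Allez et al., 2013). Separating boxes by corridors comes from the theory of thermodynamic limits (Ruelle, 1969), and the Poisson approximation follows Le Cam (1960). A drifting Brownian motion, stopped at a prescribed mass, underlies the work of Duplantier and Sheffield (2011). Our task is to show that the entropy of the samples obeys a recursion driven by that motion, with summable errors.

We treat fixed and moving targets together. For a moving target let $n=d+1$ and $A={\rm diag}(1,\dots,1,z)$. For a fixed one let $n=d$, $z=0$, $A=I$, and let $b$ depend on $x$ only. Write $A_i$ for the diagonal entries, $\alpha=d+z$, and $\mathcal X=[0,1)^n$. For a signed measure, $|\cdot|$ is the total variation on $\mathcal X$. For an integer vector it is the $\ell^1$ norm.

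Fix $\bar\gamma>\gamma$ and $p\in(1,2]$ with $p\bar\gamma^2<2d$. A *profile* is a measurable function $g:[0,\infty)\to[0,\bar\gamma]$. Positive constants $C$, $c$, and $a<1$ may change from line to line. **They never depend on the profile.**

Let $\xi$ be white noise on $\mathbb R^n\times[0,\infty)$, and set

$$
\psi_{t,s}(y)=\int_t^s\!\!\int g(r)e^{\alpha r/2}b\bigl(e^{rA}(y-y')\bigr)\,\xi(dy'dr),\qquad V(t)=\int_0^tg^2,
$$

$$
W_{t,s}=e^{\psi_{t,s}-[V(s)-V(t)]/2},\qquad M_t=\lim_{s\to\infty}W_{t,s}\,dy.
$$

Let $\mathcal F_t$ be generated by the noise with $r\le t$, together with an optional variable independent of $\xi$. The construction has the following properties.

- The martingale limit $M_t$ is stationary, is independent of $\mathcal F_t$, and satisfies $M_t=W_{t,s}M_s$.
- Restrictions of $M_t$ to several sets are independent if each pair of sets is separated by $e^{-A_it}$ in some coordinate $i$.
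- $M_t$ is the measure $M_0$ of the profile $g1_{[t,\infty)}$. Bounds for $M_0$ thus hold for every $M_t$.
- By Sobolev embedding, $E\|W_{t,s}^{\pm1}\|_{C^1(\mathcal X)}^q\le C_qe^{C_qs}$ for all $q\ge1$.

We use the inequality of von Bahr and Esseen (1965): $E|\sum X_i|^p\le2\sum E|X_i|^p$ for independent centered variables. Cut $\mathcal X$ into cells with sides $e^{-A_is}$, and sort them into $2^n$ classes by parity. For deterministic $f$, the integrals of $f(W_{t,s+1}-W_{t,s})$ over the cells of one class are independent and centered given $\mathcal F_s$. Hölder's inequality in each cell gives

$$
E\left|\int f(W_{t,s+1}-W_{t,s})\right|^p\le Ce^{-(p-1)\alpha s}\,e^{p(p-1)\bar\gamma^2(s-t)/2}\int|f|^p.
$$

Summing the increments in $L^p$, we get $EM_t=dy$ and

$$
E\left|\int f\,dM_t-\int fW_{t,s}\,dy\right|^p\le Ce^{-(p-1)\alpha t-c(s-t)}\int|f|^p. \tag{A1}
$$

Call a random measure $\Gamma$ on $\mathcal X$ *admissible* if $E|\Gamma|^p\le C$ and there are $\mathcal F_t$-measurable functions $f_t\ge0$ such that, for all $t$, $y$, and $q\ge1$,

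$$
\begin{aligned}
&E|\Gamma-f_tM_t|\le Ce^{-ct}, && Ef_t(y)\le C,\\
&Ef_t(y)^p\le Ce^{(p-1)(\alpha-c)t}, && E\|f_t\|_{C^1}^q\le C_qe^{C_qt}.
\end{aligned} \tag{A2}
$$

For example, let $R$ be a rectangle and let $f\ge0$ be deterministic with $\|f\|_{C^1}\le1$. Then $f1_RM_0$ is admissible with uniform constants: multiply $fW_{0,t}$ by $1_R$ mollified at scale $e^{-t}$.

The *boxes of level $t$* are congruent dyadic boxes $B$ that tile $\mathcal X$, with sides within a factor two of $e^{-(1-\theta)A_it}$. Here $\theta>0$ is small and fixed. The *core* of a box is obtained by removing layers of width $e^{-A_it}$ at the faces normal to each axis $i$. There are at most $Ce^{Ct}$ boxes. Their diameter, and the volume outside the cores, are at most $Ce^{-ct}$.

Let $\Gamma_t$ be the restriction of $f_tM_t$ to the cores. Its parts in different boxes are independent given $\mathcal F_t$. Equation (A1) with $s=t$ gives $E\,\Gamma_t(B)^p\le C|B|^{p-1}\int_BEf_t^p$. For small enough $\theta$, therefore,

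$$
E|\Gamma-\Gamma_t|\le Ce^{-ct},\qquad \sum_BE\,\Gamma_t(B)^p\le Ce^{-ct}. \tag{A3}
$$

Write ${\rm Cox}(\Gamma)$ for a process that is Poisson with intensity $\Gamma$ given the noise. For a finite point process $\Pi$ with $\#$ points, let $j$ be its density with respect to $\sum_m dy_1\cdots dy_m/m!$, and put $\ell(\Pi)=\log j(\Pi)$. Let $Y$ be its vector of counts in dyadic cubes of side $\delta$, called *pixels*. Put

$$
\imath(Y)=-\log{\rm Prob}(Y),\qquad \ell_\delta(Y)=n|Y|\log(1/\delta)-\imath(Y).
$$

Each such quantity is computed from the law of its own argument. Two elementary facts will be used repeatedly:

1. Poisson processes with intensities $\zeta,\zeta'$ can be coupled so that they differ in $|\zeta-\zeta'|$ points on average.
2. The mean absolute value of a log likelihood ratio is at most $D_{\rm KL}+2$, because its negative part has mean at most one.

Call a $\sigma$-field $\mathcal G$ *exterior* if it is independent of $\Pi$ given $\mathcal F_\infty$, and independent of $\Gamma_t$ given $\mathcal F_t$ for every $t$. The trivial $\sigma$-field is exterior.

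**Lemma 1.** *Let $\Gamma$ be admissible, $\lambda\ge2$, $\Pi={\rm Cox}(\lambda\Gamma)$, and $\mathcal G$ exterior. Then $j$ exists, and*

$$
E|\ell(\Pi)-\ell_\delta(Y)|\le2+C\lambda^C\delta^c,\qquad I(\Pi;\mathcal G\mid Y)\le C\lambda^C\delta^c.
$$

*Proof.* Consider a Poisson law whose intensity $\zeta$ has mass $m$. Its distance in norm from $(1-m)\delta_\emptyset+\zeta$, with $\zeta$ placed on one point configurations, is $2m(1-e^{-m})\le2m^p$. This signed measure is affine in $\zeta$. Hence, for random $\zeta$, the law of ${\rm Cox}(\zeta)$ is within $4E|\zeta|^p$ of the Poisson law with intensity $E\zeta$.

Change the intensity in three steps.

- Replace $\Gamma$ by $\Gamma_t$.
- Apply the last bound in each box, given $\mathcal F_t$ and $\mathcal G$, to replace $\Gamma_t$ by $f_t\,dy$ on the cores.
- Restore the corridors and average $f_t$ over each pixel.

By (A2) and (A3), the joint law with $\mathcal G$ changes by at most $C\lambda^2e^{-ct}+C\lambda\delta e^{Ct}$. Taking $t$ to be a small multiple of $\log(1/\delta)$ makes this at most $C\lambda^2\delta^c$.

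Let $\mathsf P$ be the law of $\Pi$ given $\mathcal G$. Let $\mathsf P_\delta$ be the law after every point is redrawn uniformly in its pixel. The process just constructed is invariant under redrawing, so

$$
E\|\mathsf P_{\delta/2}-\mathsf P_\delta\|\le E\|\mathsf P-\mathsf P_\delta\|\le C\lambda^2\delta^c.
$$

The ratio $r=d\mathsf P_{\delta/2}/d\mathsf P_\delta$ is at most $2^{n\#}$. Also $\log r\le(1+\log r)(1-1/r)$ for $r\ge1$. Since $\|\#\|_p\le C\lambda$, Hölder's inequality gives

$$
E\log r\le E\bigl[(1+n\#)(1-1/r)_+\bigr]\le C\lambda(\lambda^2\delta^c)^{1-1/p}.
$$

Sum this over $\delta,\delta/2,\dots$. The sum telescopes, and dyadic counts generate the Borel $\sigma$-field of configurations. Therefore

$$
E\,D_{\rm KL}(\mathsf P\|\mathsf P_\delta)\le C\lambda^C\delta^c.
$$

The left side bounds $I(\Pi;\mathcal G\mid Y)$, because the redrawing kernel does not depend on $\mathcal G$.

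For trivial $\mathcal G$, the same bound shows that $j$ exists. The log density of $\mathsf P_\delta$ is $\ell_\delta(Y)+\sum_i\log Y_i!$. The last sum is at most $\#\log\#$, and it vanishes unless two points share a pixel. By the comparison above, that event has probability at most $C\lambda^2\delta^c+C\lambda^2e^{Ct}\delta^n\le C\lambda^2\delta^c$. Hölder's inequality and fact 2 finish the proof. ∎

## Appendix B. The likelihood is local

From now on $\delta$ is within a factor two of $\lambda^{-L}$, for a sufficiently large constant $L$. We use only boxes of level at most $\log\lambda$, so each box is a union of pixels.

The weights $\frac12(4\delta^{-n})^{-|Y|}$ sum to at most one over integer vectors indexed by pixels. Hence any such random vector satisfies

$$
0\le\imath(Y)\le C(1+|Y|)\log\lambda+\mathcal E,\qquad Ee^{\mathcal E}\le1. \tag{B1}
$$

For coupled vectors, $\imath(Y)-\imath(Y')=\imath(Y|Y')-\imath(Y'|Y)$. Both terms on the right are nonnegative, with means at most the entropy $H(Y-Y')$. So

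$$
E|\ell_\delta(Y)-\ell_\delta(Y')|\le C(1+E|Y-Y'|)\log\lambda. \tag{B2}
$$

Next, the coarse field costs little information. If $Y$ counts ${\rm Cox}(\lambda f_tM_t)$ on any fixed subset of $\mathcal X$, then

$$
I(Y;\mathcal F_t)\le Ce^{Ct}\lambda^{1-a}. \tag{B3}
$$

To see this, put $\rho=\lambda^{-1/(n+1)}$. On each cube of a grid of mesh $\rho$, replace $f_t$ by its value at a corner, rounded down to a multiple of $\rho$. The resulting $\bar f$ has entropy at most $C\rho^{-n}\log\lambda$, since $Ef_t\le C$. The corresponding counts $\bar Y$ depend on $\mathcal F_t$ only through $\bar f$, and can be coupled to $Y$ with $E|Y-\bar Y|\le C\lambda\rho e^{Ct}$. Now use $I(Y;\mathcal F_t)\le H(\bar f)+H(Y-\bar Y)$ and (B1).

For a constant $\mu\ge0$, define $h_t(\mu)=E\,\ell({\rm Cox}(\mu1_{\mathcal X}M_t))$.

**Lemma 2.** *For deterministic $f\ge0$, any rectangle $R\subset\mathcal X$, and any $t\ge0$,*

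$$
E\,\ell({\rm Cox}(f1_RM_t))=\int_Rh_t(f(y))\,dy+O\bigl((2+\|f\|_{C^1})^{1-a}\bigr).
$$

*Proof.* Uniformity in the profile lets us take $t=0$. Fix $\lambda\ge2$ with $\|f\|_{C^1}\le\lambda$, and use boxes of level $s$. Let $v(\mu)$ be $|B|^{-1}$ times the mean of $\ell_\delta$ for ${\rm Cox}(\mu M_0)$ on one core. By stationarity, it does not depend on the box.

Lemma 1 replaces $\ell$ by $\ell_\delta$ at cost $O(1)$. Keep only the cores of boxes contained in $R$. By (B2), this costs $C(1+\lambda e^{-cs})\log\lambda$. The remaining count vectors $Y_B$ are independent given $\mathcal F_s$, so (B3) gives

$$
0\le\sum_BH(Y_B)-H\bigl((Y_B)_B\bigr)\le\sum_BI(Y_B;\mathcal F_s)\le Ce^{Cs}\lambda^{1-a}.
$$

In each box, replace $f$ by its value at a point $y\in B$. This costs $C(1+\lambda|B|e^{-cs})\log\lambda$. Average over $y$.

Finally, (B1) gives $|v(\mu)|\le C(\lambda+e^{Cs})\log\lambda$ for $\mu\le\lambda$. The boxes that meet the boundary of $R$ have total volume at most $Ce^{-cs}$. Taking $s$ to be a small multiple of $\log\lambda$, we obtain

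$$
E\,\ell({\rm Cox}(f1_RM_0))=\int_Rv(f(y))\,dy+O(\lambda^{1-a}).
$$

The same formula, with $R=\mathcal X$ and $f\equiv\mu\le\lambda$, says that $h_0(\mu)=v(\mu)+O(\lambda^{1-a})$. Combining the two proves the lemma. ∎

Write $\ell_\delta(Y|\mathcal F_t)$ for $\ell_\delta$ computed from the conditional law. Let $Y$ count ${\rm Cox}(\lambda f_tM_t)$, with $t\le\log\lambda$. Apply Lemmas 1 and 2 given $\mathcal F_t$, with intensity parameter $\lambda(1+\|f_t\|_{C^1})$. Averaging the errors by (A2) gives

$$
E\left|E\bigl[\ell_\delta(Y|\mathcal F_t)\bigm|\mathcal F_t\bigr]-\int h_t(\lambda f_t)\,dy\right|\le Ce^{Ct}\lambda^{1-a}. \tag{B4}
$$

**Lemma 3.** *In the setting of Lemma 1, for $0\le t\le\log\lambda$,*

$$
E\left|\ell(\Pi)-\int h_t(\lambda f_t)\,dy\right|\le C\lambda e^{-ct}\log\lambda+Ce^{Ct}\lambda^{1-a}.
$$

*Moreover, $I(\Pi;\mathcal G)\le C\lambda^{1-a}$.*

*Proof.* Let $Y'$ count ${\rm Cox}(\lambda\Gamma_t)$. Lemma 1, (A3), and (B2) replace $\ell(\Pi)$ by $\ell_\delta(Y')$ within the stated error. Fact 2 and (B3) then replace this by

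$$
\ell_\delta(Y'|\mathcal F_t)=\sum_B\ell_\delta(Y'_B|\mathcal F_t).
$$

The summands are independent given $\mathcal F_t$. By (B1), their $p$th absolute moments are at most $C(\log\lambda)^p[1+\lambda^pE\,\Gamma_t(B)^p]$. The von Bahr–Esseen inequality and (A3) show that the sum differs from its conditional mean by at most

$$
C\,(e^{Ct}+\lambda^pe^{-ct})^{1/p}\log\lambda
$$

in $L^1$. Restore the corridors by the conditional form of (B2), and apply (B4). This proves the first claim.

Since $Y'$ is independent of $\mathcal G$ given $\mathcal F_t$,

$$
I(\Pi;\mathcal G)\le I(\Pi;\mathcal G\mid Y)+H(Y-Y')+I(Y';\mathcal F_t).
$$

Use Lemma 1, (B1), and (B3), with $t$ a small multiple of $\log\lambda$. ∎

## Appendix C. Renormalization

Define $J_t$ by writing the function $h_0$ of the shifted profile $g(t+\cdot)$ as $\mu[\log\mu-1+J_t(\log\mu)]$. Then $\mu J_t(\log\mu)$ is the divergence of the corresponding Cox process from the Poisson process of rate $\mu$. We have

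$$
0\le J_t(u)\le C(1+u_+). \tag{C1}
$$

For $u\ge1$, this follows from Lemma 1 and $\imath\ge0$. For $u<1$, color the points independently with $m$ equally likely colors. Divergence from a product law is superadditive, so $J_t(u)\le J_t(u+\log m)$. Choose $m$ so that $u+\log m\in[1,2]$.

The map $y\mapsto e^{tA}y$ takes ${\rm Cox}(\mu M_t)$ on $R=e^{-tA}\mathcal X$ to the Cox process of the shifted profile on $\mathcal X$, with rate $\mu e^{-\alpha t}$. It lowers $\ell$ by $\alpha t$ per point. Lemma 2 for this $R$ therefore gives

$$
h_t(\mu)=\mu\bigl[\log\mu-1+J_t(\log\mu-\alpha t)\bigr]+O\bigl(e^{\alpha t}(2+\mu)^{1-a}\bigr). \tag{C2}
$$

Now take $\Gamma=M_0=W_{0,t}M_t$ and $\lambda=e^u$. Lemma 1, (B3), and (B4) give

$$
h_0(\lambda)=E\,h_t(\lambda W_{0,t}(0))+O(e^{Ct}\lambda^{1-a}).
$$

Insert (C2). Under the weight $W_{0,t}(0)$, the variable $\log W_{0,t}(0)$ is Gaussian with mean $V(t)/2$ and variance $V(t)$. Let $\beta$ be a standard Brownian motion, and put

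$$
\chi(t)=\alpha t-V(t)/2,\qquad S_t=\beta_{V(t)}-\chi(t).
$$

We obtain the recursion

$$
J_0(u)=\tfrac12V(t)+E\,J_t(u+S_t)+O(e^{Ct-au}),\qquad u\ge1,\quad t\ge0. \tag{C3}
$$

The derivation covers $t\le u$. For $t>u$ the estimate follows directly from (C1).

Iterating (C3) produces a walk $u_m$, which we stop at the first time $\sigma$ with $u_\sigma\le u_*$, where $u_*\ge1$. In both uses below, the steps are independent, with uniformly negative means and uniform exponential moments. By Chernoff's bound, the probability of being in a unit interval $m$ steps after first visiting it is at most $Ce^{-cm}$. The expected number of visits to each unit interval is thus bounded, and

$$
E\sum_{m<\sigma}e^{-au_m}\le Ce^{-au_*}. \tag{C4}
$$

**Lemma 4.** *(i) If $g\equiv\gamma$, then $J_t=J$ does not depend on $t$, and there is a constant $J_*$ such that*

$$
J(u)=\kappa_zu+J_*+O(e^{-au})\quad\text{for all real }u,
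$$

*where $\kappa_0=\kappa$.*

*(ii) If $V(\infty)<\infty$, define $\Phi$ on $[0,\infty)$ by $\Phi(\chi(t))=V(t)/2$. Then $\Phi$ is uniformly Lipschitz, and*

$$
\tfrac12V(t)+J_t(u)=\Phi\bigl(u_++\chi(t)\bigr)+O\bigl(1+\sqrt{V(\infty)}\bigr).
$$

*Proof.* (i) Put $G(u)=J(u)-\kappa_zu$. Since $\kappa_z(\alpha-\gamma^2/2)=\gamma^2/2$, the recursion reads $G(u)=EG(u+S_t)+O(e^{Ct-au})$. Average over an independent exponential time $t$ whose rate exceeds this $C$. The resulting step has a two sided exponential density and a negative mean.

Iterate from $u>u_*$. By (C4),

$$
G(u)=EG(u_\sigma)+O(e^{-au_*}).
$$

Passage to the stopping time is justified because $G$ grows at most linearly, and $\sup_mu_m$ and $u_\sigma$ are integrable. By lack of memory, $u_*-u_\sigma$ is exponential, with a law that does not depend on $u$. Hence $G$ oscillates by at most $Ce^{-au_*}$ on $(u_*,\infty)$. This proves (i) for $u>1$, and (C1) covers $u\le1$.

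(ii) The Lipschitz bound follows from $\chi'\ge\alpha-\bar\gamma^2/2>0$. For $u\le1$, the claim follows from (C1). For $u>1$, apply (C3) in unit steps to the successive shifts of the profile. The walk is $u_m=u+S_{t+m}-S_t$, and we take $u_*=1$. By (C1) and (C4),

$$
\tfrac12V(t)+J_t(u)=\tfrac12EV(t+\sigma)+O(1).
$$

The inequalities $u_\sigma\le1<u_{\sigma-1}$ imply

$$
|\chi(t+\sigma)-\chi(t)-u|\le C+2\max_{v\le V(\infty)}|\beta_v|.
$$

Apply $\Phi$ and take expectations. ∎

## Appendix D. QFT priors and their typical targets

**The prior is admissible.** Take $g(r)^2=\gamma_\epsilon^2e^{-\epsilon r}$, omitting $\omega$ from Eq. (8) for a fixed target. Since $\gamma_\epsilon^2=\gamma^2+O(\epsilon)$, this is a profile for all small $\epsilon$. Restrict $\xi$ to $x\in[0,1)^d$ and extend it periodically in $x$. Mark the objects built from this noise by a tilde.

The field $\tilde\psi_{0,\infty}$ supplies the part $r>0$ of the spectrum (8). For $k\ne0$, the part $r<0$ decays faster than any power, uniformly in $\epsilon$. It is the spectrum of an independent smooth Gaussian field $U$, which we include in $\mathcal F_0$. The spatial zero mode cancels on normalization. Set

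$$
Z_t(\tau)=\int e^U\tilde W_{0,t}\,dx,\qquad Z=\lim_{t\to\infty}Z_t,\qquad q_t=\frac{e^U\tilde W_{0,t}}{Z_t},\qquad \Gamma=\frac{e^U\tilde M_0}{Z}.
$$

Then $\Gamma=Q$ for a fixed target, and $\Gamma=Q_\tau(dx)\,d\tau$ for a moving one. In both cases $|\Gamma|=1$.

The proof of (A1), carried out on one time slice with $d$ in place of $\alpha$, gives $\|Z-Z_t\|_p\le Ce^{-ct}$. We also need one published fact (Rhodes and Vargas, 2014, Theorem 2.12). If a covariance in dimension $d$ is $\bar\gamma^2\log_+(1/|x-x'|)$ plus a bounded continuous function, with $\bar\gamma^2<2d$, then the chaos mass of a ball has all negative moments.

On a time slice, $\tilde W_{0,t}\,dx$ is a conditional expectation of such a chaos: add an independent field with squared profile $\bar\gamma^2-g^21_{[0,t]}$. Jensen's inequality gives $EZ_t^{-q}\le C_q$, uniformly in $t$ and $\epsilon$.

We check (A2) with $f_t=q_t$. Stationarity gives $Eq_t=1$. For $p'>p$, Hölder's inequality gives

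$$
Eq_t^p\le C(E\tilde W_{0,t}^{p'})^{p/p'}\le Ce^{p(p'-1)\bar\gamma^2t/2},
$$

which suffices when $p'$ is close to $p$. The $C^1$ bounds follow from those for $e^{\pm U}$ and $\tilde W_{0,t}^{\pm1}$. Next,

$$
E|\Gamma-q_t\tilde M_t|=E\frac{|Z-Z_t|}{Z_t}\le Ce^{-ct}.
$$

Finally, $\tilde M_t=M_t$ outside a boundary layer of width $e^{-t}$, so $E|q_t\tilde M_t-q_tM_t|\le Ce^{-t}$.

**From Cox processes to samples.** Let $\Pi={\rm Cox}(N\Gamma)$.

For a fixed target, the set $\Pi_N=\{x_1,\dots,x_N\}$ has the law of $\Pi$ conditioned on $\#=N$. This event has probability at least $cN^{-1/2}$, and conditioning shifts $\ell$ and $\ell_\delta$ by the same constant. Hence $P$ exists, and the first bound of Lemma 1 holds for $\Pi_N$ with error $O(\sqrt N)$. Build $\Pi$ and $\Pi_N$ from the same sequence of samples. Then (B2) gives

$$
E|\ell(\Pi_N)-\ell(\Pi)|\le C\sqrt N\log N,\qquad \ell(\Pi_N)=\log N!+\log P(x_1,\dots,x_N).
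$$

In this case put $\mathcal L_N=N^{-1}\log P(x_1,\dots,x_N)$.

For a moving target, put $\mathcal L_N=\ell(\Pi)/N-\log N+1$. Then $N\,E\mathcal L_N$ is the divergence of $\Pi$ from the uniform Poisson process of rate $N$. Let $\mathcal G$ be generated by the samples at negative times. It is exterior: it involves noise with $r>t$ only at times below $e^{-zt}/4$, which the cores do not use.

The sampling times are independent of the target. By the chain rule in time order, the Mecke formula for Poisson times, and stationarity, the mean divergence conditional on $\mathcal G$ is $NK_z(N)$. It exceeds the unconditional divergence by $I(\Pi;\mathcal G)$. Lemma 3 gives

$$
K_z(N)=E\mathcal L_N+O(N^{-a}). \tag{D1}
$$

In both cases, Lemma 3, (C2), and Stirling's formula yield, for $t\le\log N$,

$$
E\left|\mathcal L_N-\int q_t\bigl[\log q_t+J_t(\log(Nq_t)-\alpha t)\bigr]dy\right|\le Ce^{-ct}\log N+Ce^{Ct}N^{-a}. \tag{D2}
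$$

**Proof of Theorem 1 and the first part of Theorem 4.** Insert Lemma 4(i) into (D2). Use $\int q_t^{1-a}\le1$ and $\kappa_z\alpha=(1+\kappa_z)\gamma^2/2$. This gives

$$
E|\mathcal L_N-\kappa_z\log N-\mathcal C_t|\le Ce^{-ct}\log N+Ce^{Ct}N^{-a},
$$

where

$$
\mathcal C_t=J_*+(1+\kappa_z)\left[\int q_t\log q_t\,dy-\frac{\gamma^2t}2\right].
$$

Apply this at $t$ and at $t'\in[t,t+1]$ with the same $N$, taking $\log N$ to be a large multiple of $t+1$. We get $E|\mathcal C_t-\mathcal C_{t'}|\le Ce^{-ct}$. Thus $\mathcal C_t$ converges exponentially fast in $L^1$ to a limit $\mathcal C$. Taking instead $t$ to be a small multiple of $\log N$ gives

$$
E|\mathcal L_N-\kappa_z\log N-\mathcal C|\le CN^{-a}.
$$

With (D1), this proves the first part of Theorem 4.

For a fixed target, $\mathcal C$ is a function of the noise and also a limit of functions of the samples. Noise and samples are independent given $Q$, so $\mathcal C$ is a function of $Q$. This proves Eqs. (3) and (6). Put

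$$
F(N)=E\log P(x_1,\dots,x_N)=\kappa N\log N+N\,E\mathcal C+O(N^{1-a}).
$$

Equation (5) follows from $I_{\rm pred}(N,N')=F(N+N')-F(N)-F(N')$. By exchangeability, $K(N)=F(N+1)-F(N)$ is nondecreasing. It therefore lies between the backward and forward difference quotients of $F$ over $\lfloor N^{1-a/2}\rfloor$ steps. This proves Eq. (4), with $K_*=\kappa+E\mathcal C$ and exponent $a/2$. ∎

**Proof of Theorem 3 and the second part of Theorem 4.** Now $V(\infty)=\gamma_\epsilon^2/\epsilon$. We first show that

$$
E\int q_t\,|\log q_t-V(t)/2|\,dy\le C\epsilon^{-1/2},\qquad 0\le t\le\infty. \tag{D3}
$$

Write $\log q_t-V(t)/2=U-\log Z_t+X$, with $X=\log\tilde W_{0,t}-V(t)/2$. The first two terms contribute at most $E\|U\|_\infty+E|\log Z_t|\le C$. By the Cauchy–Schwarz inequality, the third contributes at most

$$
(EZ_t^{-1})^{1/2}\,\bigl(E\,e^U\tilde W_{0,t}X^2\bigr)^{1/2}\le C\sqrt{V(t)}.
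$$

In (D2), take $t$ to be a small multiple of $\log N$, so that $\chi(t)\le\log N$. Apply Lemma 4(ii). The argument of $\Phi$ is

$$
\max\{\log N+\log q_t-V(t)/2,\ \chi(t)\},
$$

which differs from $\log N$ by at most $|\log q_t-V(t)/2|$. By (D3),

$$
E\mathcal L_N=\Phi(\log N)+O(\epsilon^{-1/2}).
$$

The same estimate holds for $K_z(N)$ by (D1). It holds for $K(N)$ because monotonicity gives $E\mathcal L_N\le K(N)\le2E\mathcal L_{2N}-E\mathcal L_N$.

Equation (D3) at $t=\infty$ evaluates the first term of Eq. (2). Let $T$ solve $\chi(T)=\log N$. Up to $O(\epsilon^{-1/2})$, the learning error is then

$$
\frac{V(\infty)-V(T)}2=\frac\alpha\epsilon\,w,\qquad w=w_\epsilon e^{-\epsilon T},\qquad w_\epsilon=\frac{\gamma_\epsilon^2}{2\alpha}.
$$

The equation for $T$ becomes $we^{-w}=w_\epsilon e^{-w_\epsilon}N^{-\epsilon/\alpha}$. The derivative of $we^{-w}$ is bounded away from zero on $[0,\bar\gamma^2/2\alpha]$. Replacing $w_\epsilon$ by $\gamma^2/2\alpha$ therefore changes $w$ by $O(\epsilon)$ and the error by $O(1)$. ∎

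## Appendix E. The critical prior and smooth targets

We prove Theorem 2 by constructing a test that separates the target from the prior. Put $e^{dt}=N$. Choose $m\ge cN$ cubes $B$ of side $e^{-t}$, separated by $e^{-t}$ from each other and from the faces of $\mathcal X$. The numbers $\bar v_B=N\bar Q(B)$ lie in $[c,C]$. If $B$ contains $n_B$ points, set

$$
T_B=1_{\{n_B=0\}}-2e^{-\bar v_B/2}\,2^{-n_B}+e^{-\bar v_B}.
$$

For a Poisson count with mean $v$, we have $ET_B=(e^{-v/2}-e^{-\bar v_B/2})^2$.

Fix $\mu>0$, and let $\mathsf P_\mu$ be the law of ${\rm Cox}(\mu e^U\tilde M_0)$. Condition on $\mathcal F_t$. The $T_B$ are then independent. Let $v_B$ be the random intensity of $B$.

Shift the noise by a constant multiple of $e^{dt/2}$ on $\{{\rm dist}(y,B)\le e^{-t}\}\times[t,t+1]$. Since $\int b>0$, the constant can be chosen so that $v_B$ is multiplied by $e^2$. The shift has bounded $L^2$ norm, and it carries the event $\mathcal B=\{|\log(v_B/\bar v_B)|<1\}$ into its complement. The Cameron–Martin formula and the Cauchy–Schwarz inequality give

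$$
{\rm Prob}(\mathcal B\mid\mathcal F_t)\le C\,{\rm Prob}(\mathcal B^c\mid\mathcal F_t)^{1/2}.
$$

Hence ${\rm Prob}(\mathcal B^c\mid\mathcal F_t)\ge c$, and $E[T_B\mid\mathcal F_t]\ge2c_1$ for a constant $c_1>0$ independent of $\mu$.

Let $\mathcal A=\{\sum_BT_B\le c_1m\}$. Hoeffding's inequality gives $\mathsf P_\mu(\mathcal A)\le e^{-cN}$ for every $\mu$. Under the Poisson process with intensity $N\bar Q$, the $T_B$ are independent and centered, so $\mathcal A^c$ has probability at most $e^{-cN}$. Conditioning on $N$ points gives $\bar Q^{\otimes N}(\mathcal A)\to1$.

To restore normalization, we integrate over the zero mode, a device also used by Kinney (2015). The gamma integral gives

$$
P(\mathcal A)=N\int_0^\infty\mathsf P_\mu(\mathcal A,\ \#=N)\,\frac{d\mu}\mu.
$$

The range $|\log\mu|\le N$ contributes at most $2N^2e^{-cN}$. The remaining range contributes at most ${\rm Prob}(|\log(\zeta_N/Z)|>N)$, where $\zeta_N$ is an independent gamma variable of shape $N$. Since $EZ$ and $EZ^{-1}$ are finite, Markov's inequality bounds this by $CNe^{-N}$. Thus, for large $N$,

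$$
D_{\rm KL}(\bar Q^{\otimes N}\|P)\ge\bar Q^{\otimes N}(\mathcal A)\log\frac1{P(\mathcal A)}-\log2\ge cN.
$$

The equality in Theorem 2 is the chain rule. ∎
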